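# Dimension-free large deviation bounds for noise-coupled functionals of Viterbi paths

Claude

*Autonomous unpublished manuscript*

**Abstract**—Limit theorems for the Viterbi path of a finite-state hidden Markov model are usually derived from a regeneration structure, which says little about the size of the fluctuations. We prove an explicit bound without using regeneration. We assume that any two states can be joined at a cost with an exponential moment, and that the functional of the path is coupled to a smooth component of the noise. Examples in Gaussian noise are the number of symbol errors for affinely independent signals and the number of coded-bit errors for trellis codes. For every sample size $n$, a deviation of $\varepsilon n$ from the mean has probability at most $2\exp(-cn\varepsilon^2/(V\log^3(e/\varepsilon)))$. Here $c$ is an absolute constant, and $V$ is given by a formula in which the number of states does not appear. For trellis codes of constraint length $K$, fixed branch length and bounded signal-to-noise ratio, $V=O(K^2)$, although the number of states is exponential in $K$. Time-varying codes near capacity show that the exponent is optimal up to the logarithmic factor.

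**Index Terms**—hidden Markov models, Viterbi algorithm, large deviations, concentration inequalities, trellis codes, Imry–Ma argument.

## I. INTRODUCTION AND STATEMENT OF RESULTS

Consider a Markov chain $X=(X_k)_{k\ge0}$ on $\mathcal D=\{1,\dots,d\}$, with transition matrix $(p_{ij})$ and an arbitrary initial law. It is observed through variables $Y_k$ that are independent given $X$, where $Y_k$ has a positive density $f_k(X_k,\cdot)$. The pair $(X,Y)$ is a hidden Markov model (HMM). For any sequence of states $x$, let $P_x$ be the law under which $X=x$ and the $Y_k$ are independent with densities $f_k(x_k,\cdot)$.

Put $\lambda_k(i)=\log f_k(i,Y_k)$ and $\varphi(i,j)=\log(p_{ij}/\max_{i',j'}p_{i'j'})\in[-\infty,0]$. The *weight* of a path $u$ on an integer interval $I$ is

$$w_I(u)=\sum_{k\in I}\lambda_k(u_k)+\sum_{k,k+1\in I}\varphi(u_k,u_{k+1}).\tag{1}$$

By a *Viterbi path* we mean any measurable function $U=(U_0,\dots,U_{n+1})$ of $(X,Y)$ such that $(U_1,\dots,U_n)$ maximizes

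$$\varphi(U_0,u_1)+w_{[1,n]}(u)+\varphi(u_n,U_{n+1}).\tag{2}$$

The maximum *a posteriori* estimator based on $Y_0,\dots,Y_{n+1}$ is a Viterbi path under every tie-breaking rule. So is its version with prescribed end states. Given functions $\xi_k:\mathcal D^2\to[0,1]$, let

$$S_I(u)=\sum_{k\in I}\xi_k(X_k,u_k),\qquad \widehat S_n=S_{[1,n]}(U).$$

For $\xi_k(i,j)=\mathbf 1_{\{i\ne j\}}$, this is the number of decoding errors. We call the model *stationary* if $X$ is stationary and $f_k,\xi_k$ do not depend on $k$.

Caliebe and Rösler [3], [4] and Lember and Koloydenko [13] gave conditions under which the Viterbi paths converge to a regenerative process. Regeneration takes place at *barriers*, which are special blocks of observations that force the path through a given state. This leads to laws of large numbers and central limit theorems [3], [12], and it extends to pairwise Markov models [14], [15]. For continuous state spaces, convergence was proved under log-concavity assumptions in [5], [17].

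Ghosh, Kleiman and Roitershtein [7] used regeneration to study the tails of $\widehat S_n/n$. Apart from a degenerate case, they showed that the tails have a positive exponential rate $\mathcal I(x)$ for $x\neq\mu$ in some neighborhood of the limit $\mu$. Neither the neighborhood nor the size of $\mathcal I$ is estimated there. An estimate extracted from that proof would involve the probability of a barrier, which may be very small in a model with many states. Moreover, the barrier condition of [7], [13] fails for a convolutional code as soon as two states carry the same output label.

We ask how large the fluctuations of $\widehat S_n$ can be, and which features of the model control them. For the functionals covered by Assumption 2 below, four numbers suffice:

- the number $r$ of intermediate steps needed to join two states;
- the weight $\Gamma$ lost in joining them;
- the Fisher information $J$ of the noise in the direction of $\xi_k$;
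- the mixing time $\tau$, the least $t\ge1$ such that all rows of $(p_{ij})^t$ are within total variation distance $1/2$ of each other.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $L(t)=\log(e/t)$.

**Theorem 1.** *Let Assumption 2 hold and put $V=\Gamma^2J+r+\tau$. Then, for all $n\ge1$, all $\varepsilon\in(0,1]$ and every Viterbi path, the following hold.*

*(i) We have*

$$P\big(|\widehat S_n-E\widehat S_n|\ge\varepsilon n\big)\le2\exp\Big(-\frac{c\,n\varepsilon^2}{V\,L(\varepsilon)^3}\Big).\tag{3}$$

*(ii) The right side of (3) also bounds the probability that some path $u$ satisfies both $|S_{[1,n]}(u)-E\widehat S_n|\ge\varepsilon n$ and*

$$w_{[1,n]}(u)\ge\max_v w_{[1,n]}(v)-\frac{c\,n\varepsilon^2}{\sqrt{VJ}\,L(\varepsilon)}.$$

*(iii) For every sequence $x$, parts (i) and (ii) hold with $P_x,E_x$ in place of $P,E$, and with $V=\Gamma^2J+r$.*

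*(iv) If the model is stationary, there is a constant $\mu$, independent of the choice of Viterbi paths, such that*

$$\Big|\frac{E\widehat S_n}{n}-\mu\Big|\le C\sqrt{\frac Vn\log\Big(e+\frac nV\Big)}.$$

Integrating (3) gives $\operatorname{Var}\widehat S_n\le CVn\log^3(e+n/V)$. When both Theorem 1 and the result of [7] apply, parts (i) and (iv) give $\mathcal I(\mu\pm\varepsilon)\ge c\varepsilon^2/(VL(\varepsilon)^3)$. Part (ii) covers approximate decoders whose loss of weight is small.

The proof starts from the argument of Imry and Ma [10], made rigorous by Aizenman and Wehr [1]. In low dimensions, that argument shows that the observable coupled to a random field cannot undergo a first-order transition. Dario, Harel and Peled [6] obtained quantitative versions for general planar spin systems, also with constants that do not depend on the state space. From these works we take the convex perturbation of the optimal weight and its interpretation as a shift of the noise.

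To reach the order $\varepsilon^2$ we add two multiscale arguments. The first runs over lengths and bounds the mean curvature of the optimal weight. The second runs over perturbation sizes and writes a difference quotient as one leading term plus nonpositive, almost additive corrections. We are not aware of an earlier bound of this order in comparable generality.

We now state the assumptions. A *window* is an interval $W=[k+1,k+r]$. The cost of joining two states through $W$ is

$$\gamma_W=\max_v w_W(v)-\min_{i,j\in\mathcal D}\max_v\big\{\varphi(i,v_{k+1})+w_W(v)+\varphi(v_{k+r},j)\big\}\ge0.\tag{4}$$

**Assumption 2.** There are $r\in\mathbb N$ and $\Gamma,J\in(0,\infty)$ such that the following hold for every sequence $x$.

**(A)** $E_x\exp(\gamma_W/\Gamma)\le2$ for every window $W$.

**(B)** For every $k$, the law of $\lambda_k$ under $P_x$ coincides, modulo constant vectors, with that of $\zeta_k\,\xi_k(x_k,\cdot)+\omega_k$. Here $\omega_k$ is a random vector in $\mathbb R^{\mathcal D}$. Given $\omega_k$, the real variable $\zeta_k$ has a positive $C^2$ density $q_k$, and

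$$E\big[(q_k'/q_k)^2(\zeta_k)\big]\le J,\qquad E\big[(q_k''/q_k)^2(\zeta_k)\big]\le J^2.\tag{5}$$

Condition (A) forces $(p_{ij})^{r+1}$ to be positive, so $\tau<\infty$. If all $p_{ij}$ are positive and $\Lambda=\log(\max p_{ij}/\min p_{ij})$, one can take $r=1$, and then $\gamma_W\le2\Lambda$.

Condition (B) is what we mean by a *noise-coupled* functional. It holds for every $\xi_k$ if the vector of log-likelihood ratios has a positive $C^2$ density $g$ on $\mathbb R^{d-1}$, with $|\nabla g|/g$ and $|\nabla^2g|/g$ bounded in $L^2(g)$ uniformly in $k$ and $x_k$.

The main example is $Y_k=m(X_k)+Z_k$, with standard Gaussian vectors $Z_k$ and $\xi_k(i,j)=\langle h_i,m(j)\rangle+a_i$. Splitting off the component of $Z_k$ along $h_{x_k}$ gives (B) with

$$J=2\max_i|h_i|^2.\tag{6}$$

If each $m(i)$ is at distance at least $\delta$ from the affine hull of the other signals, then $\mathbf 1_{\{i\ne j\}}$ has this form with $|h_i|\le1/\delta$. For a positive transition matrix, the error count therefore satisfies (3) with $V$ of order $\Lambda^2/\delta^2+\tau$.

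Condition (B) is a real restriction. It excludes nontrivial functionals for finite output alphabets. It also excludes the error count for three or more collinear Gaussian signals.

We next turn to coding. In a *trellis code* of constraint length $K$ and branch length $b$, the inputs are independent and uniform on a finite alphabet. The state $X_k$ consists of the last $K$ inputs, and the receiver observes

$$Y_k=\rho\,m_k(X_k)+Z_k,\qquad m_k:\mathcal D\to\{-1,1\}^b,\quad\rho>0.$$

The maps $m_k$ are arbitrary, so all feedforward binary convolutional codes are included, even catastrophic ones. Let $\xi_k(i,j)$ be the fraction of coordinates in which $m_k(i)$ and $m_k(j)$ differ. Then $\beta(\rho)=E\widehat S_n/n$ is the coded-bit error rate.

**Theorem 3.** *Consider any trellis code on this Gaussian channel, and put $V_0=bK^2(1+\rho)^2$.*

*(i) The bound (3) holds with $V_0$ in place of $V$.*

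*(ii) If $\rho'>0$ and $s=bK(1+\rho)|\rho'-\rho|$ lies in $(0,1]$, then*

$$|\beta(\rho')-\beta(\rho)|\le C\Big(sL(s)+\frac{V_0}{sn}\Big).$$

Thus, for fixed $b$ and bounded $\rho$, the empirical error rate is close to its mean once $n\gg K^2$, even at the decoding threshold of the code. For long blocks, a drop of the error rate by a fixed amount requires an amplitude interval of length at least of order $1/K$.

Let $\rho_*$ be the amplitude at which the binary-input Gaussian channel has capacity one half bit.

**Theorem 4.** *There are absolute constants $K_0,\varepsilon_0,C$ with the following property. Let $K\ge K_0$, $0<\varepsilon\le\varepsilon_0$ and $n\ge CK^2L(\varepsilon)^3/\varepsilon^2$. Then there exist a time-varying trellis code with binary inputs, $b=2$ and constraint length $K$, and an amplitude $\rho\in[\rho_*/2,2\rho_*]$, such that the Viterbi decoder with known initial state satisfies*

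$$P\big(\widehat S_n-E\widehat S_n\ge\varepsilon n\big)\ge\tfrac14\exp(-Cn\varepsilon^2/K^2).$$

Hence the exponent in (3) cannot be improved in general, except for the constant and the factor $L(\varepsilon)^3$. We do not know whether that factor can be removed.

Theorem 1 is proved in Section II, and Theorems 3 and 4 in Section III.

## II. PROOF OF THEOREM 1

We treat $P$ and $P_x$ together, omitting $\tau$ in the latter case. Replace $V$ by the integer $\lceil\Gamma^2J\rceil+2r+\tau$, which is at most three times larger. Then divide all weights by $\sqrt{V/J}\ge\Gamma$. This does not change the Viterbi paths. From now on,

$$E_xe^{\gamma_W}\le2,\qquad V\ge\max(2r,\tau),\qquad\text{and (5) holds with }J=V.$$

Define

$$G_I(\theta)=\max_u\{w_I(u)+\theta S_I(u)/V\},\qquad G_\emptyset=0,\qquad G=G_{[1,n]}.$$

The function $G_I$ is convex and nondecreasing, with Lipschitz constant at most $|I|/V$. For a path $u$ on $[1,n]$, let $\delta(u)=G(0)-w_{[1,n]}(u)$ be its *deficit*. Using $u$ as a competitor in $G(\pm\theta)$ gives, for $\theta>0$,

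$$\frac V\theta\big(G(0)-G(-\theta)-\delta(u)\big)\le S_{[1,n]}(u)\le\frac V\theta\big(G(\theta)-G(0)+\delta(u)\big).\tag{7}$$

We write $I=I'WI''$ when $I$ consists of an interval $I'$, a window $W$ and an interval $I''$, in this order. The intervals $I'$ and $I''$ may be empty.

**Lemma 5.** *(i) If $I=I'WI''$ and $|\theta|\le1$, then*

$$0\le\Delta(\theta):=G_{I'}(\theta)+G_W(\theta)+G_{I''}(\theta)-G_I(\theta)\le\gamma_W+1.$$

*(ii) If $n>2r$, and $W,W'$ are the first and last windows of $[1,n]$, then every Viterbi path has $\delta(U)\le\gamma_W+\gamma_{W'}$.*

*Proof:* (i) The lower bound holds because $\varphi\le0$. For the upper bound, take maximizers on $I'$ and $I''$, and join them through $W$ by a path supplied by (4). The perturbation increases the loss on $W$ by at most $|\theta|r/V\le1$.

(ii) Take a maximizer on the interval between $W$ and $W'$, and join it to $U_0$ and $U_{n+1}$ through these windows. For the resulting path, (2) is at least $G(0)-\gamma_W-\gamma_{W'}$. The same is then true for $U$, and the claim follows from $\varphi\le0$. ■

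Call a family $H=(H_I)$ an *increment* if $H_I=\sum_ja_jG_I(\theta_j)$ for fixed numbers with $\sum_ja_j=0$, $\sum_j|a_j|\le4$ and $|\theta_j|\le1$. By the Lipschitz bound and Lemma 5,

$$|H_I|\le4|I|/V,\qquad|H_{I'WI''}-H_{I'}-H_{I''}|\le4\gamma_W+6.\tag{8}$$

If $I''$ immediately follows $I'$ and begins with the window $W$, two applications of (8) give

$$|H_{I'\cup I''}-H_{I'}-H_{I''}|\le8\gamma_W+12.\tag{9}$$

The main example of an increment is the second difference

$$N_I(\theta)=G_I(\theta)+G_I(-\theta)-2G_I(0)\in\big[0,\theta|I|/V\big],\qquad0<\theta\le1.\tag{10}$$

Increments, as well as $\Delta$ and $\gamma_W$, do not change when constant vectors are added to the $\lambda_k$.

The next lemma is the only place where (B) is used.

**Lemma 6.** *Let $\Psi$ be a measurable function of $(\lambda_k)_{k\in I}$ modulo constant vectors. Let $\Psi(\theta)$ be its value at $(\lambda_k+\theta\xi_k(x_k,\cdot)/V)_{k\in I}$.*

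*(i) If $|\Psi|\le M$, then $|E_x\Psi(\theta)-E_x\Psi(0)|\le M|\theta|\sqrt{|I|/V}$.*

*(ii) If $E_x\Psi(s)^2\le M^2$ for all $|s|\le\theta$, then*

$$\big|E_x[\Psi(\theta)+\Psi(-\theta)-2\Psi(0)]\big|\le2M\theta^2|I|/V.$$

*Proof:* Take the pairs $(\zeta_k,\omega_k)$ independent. Passing from $\Psi(0)$ to $\Psi(\theta)$ shifts every $\zeta_k$ by $t=\theta/V$. Given the $\omega_k$, the joint density of the $\zeta_k$ is $Q(z)=\prod_kq_k(z_k)$. Let primes on $Q$ denote derivatives in the direction $\mathbf 1=(1,\dots,1)$. Then

$$\frac{Q'}Q=\sum_k\frac{q_k'}{q_k},\qquad\frac{Q''}Q=\sum_k\frac{q_k''}{q_k}+2\sum_{j<k}\frac{q_j'q_k'}{q_jq_k}.$$

By (5), $q_k'$ and $q_k''$ are almost surely integrable, so their integrals vanish. The terms in each of these expansions are therefore orthogonal, and

$$E(Q'/Q)^2\le|I|V,\qquad E(Q''/Q)^2\le2|I|^2V^2.$$

Now integrate $\Psi$ against the identities

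$$Q(z-t\mathbf 1)-Q(z)=-\int_0^tQ'(z-s\mathbf 1)\,ds,$$

$$Q(z-t\mathbf 1)+Q(z+t\mathbf 1)-2Q(z)=\int_{-t}^t(t-|s|)\,Q''(z-s\mathbf 1)\,ds.$$

Averaging over the $\omega_k$ and applying the Cauchy–Schwarz inequality gives both claims. ■

We can now bound the mean curvature of the optimal weight.

**Proposition 7.** *There is an absolute constant $C_1\ge1$ such that, for all $x$, $I$ and $\theta\in(0,1]$,*

$$E_xN_I(\theta)\le C_1\theta^2L(\theta)\,|I|/V.$$

*Proof:* First let $|I|\le V$. Put $\Psi=G_I(\theta)-G_I(0)$, so that $|\Psi|\le\theta|I|/V$ and $N_I(\theta)=\Psi(0)-\Psi(-\theta)$. Lemma 6(i) gives $E_xN_I(\theta)\le\theta^2|I|/V$.

If $|I|>V$, write $I=I'WI''$ with $|I'|,|I''|\le|I|/2$. Then

$$N_I=N_{I'}+N_W+N_{I''}-\big[\Delta(\theta)+\Delta(-\theta)-2\Delta(0)\big].$$

By Lemmas 5(i) and 6(ii), the mean of the bracket is at most $C\min(1,\theta^2|I|/V)$ in absolute value.

Repeat the splitting until all pieces have length at most $V$, and put $A=|I|/V$. The final pieces, including the windows, partition $I$ and contribute at most $\theta^2A$. At depth $m\ge0$, at most $2^m$ disjoint intervals are split, and none is split unless $2^m<A$. The brackets therefore contribute at most

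$$C\sum_{m:\,2^m<A}\min(2^m,\theta^2A)\le C\theta^2A\big(3+2\log_2(1/\theta)\big).\qquad■$$

Put $\ell(\theta)=\lfloor V/(\theta^2L(\theta))\rfloor$. Since $\theta^2L(\theta)\le1$, we have $\ell(\theta)\ge V$. On intervals of length at most $\ell(\theta)$, the mean of $N_I(\theta)$ is bounded. A stopping argument in the style of Hoffmann-Jørgensen [9] bounds the second moment as well.

**Lemma 8.** *There is an absolute constant $C_2\ge1$ such that $E_xN_I(\theta)^2\le C_2$ whenever $|I|\le\ell(\theta)$.*

*Proof:* We omit $\theta$ from $N_I(\theta)$. Tile $I$ from the left by windows, leaving a remainder shorter than $r$. Call a window of this tiling *good* if $\gamma_W\le2$. Under $P_x$ the windows are good independently, each with probability at least $1-2e^{-2}>1/2$. By (8), cutting an interval at a good window changes $N$ by at most $14$.

Call the intervals left after removing the good windows *gaps*. Let $R$ be $\theta/V$ times the length of the longest gap. By (10), $N\le R$ on every gap. Put $M=V/(\theta r)\ge2$. There are at most $M^2$ windows, so a run of $j$ bad windows occurs with probability at most $M^22^{-j}$. Also $R\le(1+\text{longest run})/M$. Hence $E_xR^4\le C(1+\log M)^4/M^4\le C$.

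Put $B=2C_1+14$, and start at $a=\min I$. Mark the first good window $W\subset[a,\max I]$ with $N_{[a,\min W)}>B$. Then restart at $a=\max W+1$, and continue in this way. Let $T$ be the number of marked windows.

If a window is marked after a start at $a$, then (8) and $N\ge0$ give $N_{[a,\max I]}>2C_1$. By Proposition 7, this event has probability at most $1/2$. Whether a start occurs at $a$ depends only on the observations before $a$. Therefore $P_x(T\ge t)\le2^{-t}$ for integers $t\ge0$.

The marked windows split $I$ into $T+1$ pieces. A piece with no good window has $N\le R$. Any other piece can be cut at its last good window, which is unmarked, and this gives $N\le B+14+R$. Consequently,

$$N_I\le(T+1)(B+28+R),$$

and the Cauchy–Schwarz inequality completes the proof. ■

The next lemma passes from one block to the whole interval. A related martingale treatment of almost additive functionals appears in [2].

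**Lemma 9.** *Let $H$ be an increment and $\ell\ge V$ an integer. Suppose that $H_I\le1$ and $E_xH_I^2\le C_2$ for all $x$ and all $I$ with $|I|\le\ell$. Then, for $n\ge\ell$ and $0\le\alpha\le c$,*

$$\log E\exp\big(\alpha(H_{[1,n]}-EH_{[1,n]})\big)\le C\alpha^2n/\ell.$$

*The same holds under each $P_x$.*

*Proof:* Partition $[1,n]$ into $p=\lceil n/\ell\rceil$ consecutive blocks $B_i$ with lengths between $r$ and $\ell$. Let $B_i^-$ and $B_i^+$ be the parts of $[1,n]$ to the left and right of $B_i$. Let $\gamma_i$ be the cost of the first window of $B_i$, with $\gamma_{p+1}=0$. By (9),

$$|H_{[1,n]}-H_{B_i^-}-H_{B_i}-H_{B_i^+}|\le C(1+\gamma_i+\gamma_{i+1}).\tag{11}$$

Let $\mathcal F_i=\sigma(X_k,Y_k:k\le\max B_i)$, with $\mathcal F_0$ trivial. We claim that

$$|E(H_{B_i^+}\mid\mathcal F_i)-EH_{B_i^+}|\le C.\tag{12}$$

Under $P_x$ the left side vanishes. Under $P$, the conditional expectation is a function of the last hidden state in $B_i$. Suppose that two sequences $x,x'$ agree on $B_i^+$ outside its first $T$ sites. Then

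$$|E_xH_{B_i^+}-E_{x'}H_{B_i^+}|\le C(1+T/V).$$

Indeed, if $|B_i^+|<T+r$, this follows from the first bound in (8). Otherwise, cut at the window following the first $T$ sites and use both bounds in (8).

Two copies of the chain, started from any two states, can be coupled to agree from a time $T$ on, with $P(T>j\tau)\le2^{-j}$. Then $ET\le2\tau\le2V$, which proves (12).

Put $D_i=E(H_{[1,n]}\mid\mathcal F_i)-H_{B_i^-}-EH_{B_i^+}$. By (11) and (12),

$$|D_i-H_{B_i}|\le C(1+\gamma_i).$$

The Doob martingale of $H_{[1,n]}$ has differences $M_i=D_i-E(D_i\mid\mathcal F_{i-1})$. Our moment bounds are uniform in $x$, so they remain valid given $\mathcal F_{i-1}$. It follows that

$$E(M_i^2\mid\mathcal F_{i-1})\le C,\qquad M_i\le C(1+\gamma_i),\qquad E(e^{\gamma_i}\mid\mathcal F_{i-1})\le2.$$

The inequality $e^y\le1+y+y^2\max(1,e^y)$ now gives $E(e^{\alpha M_i}\mid\mathcal F_{i-1})\le1+C\alpha^2$ for $0\le\alpha\le c$. Iterating over the $p\le2n/\ell$ blocks proves the lemma. ■

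We now apply Lemma 9 at every dyadic perturbation size. Convexity supplies the one-sided bound that the lemma requires.

**Proposition 10.** *Let $m\in\mathbb N$, $\theta=2^{-m}$ and $n\ge V/\theta^2$. For $\sigma\in\{-1,1\}$, put $\Phi_\sigma=(G(\sigma\theta)-G(0))/\theta$. Then, for $0\le\alpha\le c\theta/m$,*

$$\log E\exp\big(\alpha(\Phi_\sigma-E\Phi_\sigma)\big)\le C\alpha^2m^3n/V.$$

*The same holds under each $P_x$.*

*Proof:* Define the increments $H^0_I=G_I(\sigma)-G_I(0)$ and

$$H^j_I=G_I(\sigma2^{-j})-\tfrac12G_I(\sigma2^{1-j})-\tfrac12G_I(0),\qquad1\le j\le m.$$

Telescoping gives $\Phi_\sigma=\sum_{j=0}^m2^jH^j_{[1,n]}$. For $j\ge1$, convexity yields

$$-\tfrac12N_I(2^{1-j})\le H^j_I\le0.$$

The left inequality is a rearrangement of $G_I(0)\le\frac23G_I(s)+\frac13G_I(-2s)$, with $s=\sigma2^{-j}$.

By Lemma 8, Lemma 9 applies to $H^j$ with $\ell_j=\ell(2^{1-j})$, and $cV4^j/j\le\ell_j\le n$. It also applies to $H^0$ with $\ell_0=V$. By Hölder's inequality with $m+1$ equal exponents, the quantity to be estimated is at most

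$$\frac1{m+1}\sum_{j=0}^mC\big(\alpha(m+1)2^j\big)^2\frac n{\ell_j}\le\frac{C\alpha^2m^3n}V.\qquad■$$

*Proof of Theorem 1:* Write $L=L(\varepsilon)$. Let $\theta=2^{-m}$, where $m$ is the least positive integer with $C_1\theta L(\theta)\le\varepsilon/8$. Minimality gives $m\le CL$ and $\theta\ge c\varepsilon/L$.

We may assume that $n\ge C_3VL^3/\varepsilon^2$ for a large absolute constant $C_3$. Otherwise the right side of (3) exceeds one when $c$ is small. In particular, $n>2r$, $n\ge V/\theta^2$ and $2V/\theta\le\varepsilon n/8$.

Put $A_+=V\Phi_1$ and $A_-=-V\Phi_{-1}$. By Proposition 7,

$$E(A_+-A_-)=\frac V\theta\,EN_{[1,n]}(\theta)\le\varepsilon n/8.$$

Lemma 5(ii) gives $E\delta(U)\le2$. Taking expectations in (7), we obtain

$$EA_+\le E\widehat S_n+\varepsilon n/4,\qquad EA_-\ge E\widehat S_n-\varepsilon n/4.$$

Apply Proposition 10 with $\alpha=c'\varepsilon/L^3$. This value is admissible for a small absolute constant $c'$, because $\theta/m\ge c\varepsilon/L^2$. Markov's inequality shows that each of the events

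$$\{A_+\ge EA_++\varepsilon n/4\},\qquad\{A_-\le EA_--\varepsilon n/4\}$$

has probability at most $\exp(-cn\varepsilon^2/(VL^3))$.

Outside these events, (7) gives $|S_{[1,n]}(u)-E\widehat S_n|<\varepsilon n$ for every path with

$$\delta(u)\le y:=\frac{\varepsilon\theta n}{4V}.$$

Since $y\ge cn\varepsilon^2/(VL)$, restoring the factor $\sqrt{V/J}$ in the weights proves (ii).

By Lemma 5(ii), $P(\delta(U)>y)\le4e^{-y/2}$. This gives (3) with the prefactor $6$. The inequality $\min(1,6e^{-z})\le2e^{-z/3}$ then gives (i). The same argument under $P_x$ proves (iii).

For (iv), let $a_n(\theta)=E[G_{[1,n]}(\theta)-G_{[1,n]}(0)]$, where now $\theta\in[-1,1]$ is arbitrary. Stationarity and (9) give $|a_{n+n'}-a_n-a_{n'}|\le20$ for $n'\ge r$. Hence $g=\lim a_n/n$ exists, and $|a_n-ng|\le20$ for $n\ge r$.

The function $g$ is convex and $g(0)=0$. By Proposition 7, $g(\theta)+g(-\theta)\le C_1\theta^2L(\theta)/V$ for $\theta\in(0,1]$. Thus $g$ is differentiable at zero. The number $\mu=Vg'(0)$ lies between $-Vg(-\theta)/\theta$ and $Vg(\theta)/\theta$. For $n>V$, (7) therefore yields

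$$|E\widehat S_n/n-\mu|\le C_1\theta L(\theta)+\frac{CV}{\theta n}.$$

The choice $\theta^2=V/(n\log(e+n/V))$ proves (iv). The case $n\le V$ is trivial. ■

## III. PROOFS OF THEOREMS 3 AND 4

*Proof of Theorem 3:* For a trellis code, $\varphi$ takes only the values $0$ and $-\infty$. Multiplying all weights by a positive number changes neither the Viterbi paths nor $\Gamma^2J$. We may therefore use $\lambda_k(i)=\langle Y_k,m_k(i)\rangle$.

(i) After $K$ steps the state is uniform, so $\tau\le K$ and we can take $r=K$. The cost $\gamma_W$ is at most twice the sum of the absolute values of the $bK$ coordinates observed in $W$. If $Z$ is a standard normal variable, Jensen's inequality gives

$$E_xe^{\gamma_W/\Gamma}\le E\exp\big(2bK(\rho+|Z|)/\Gamma\big)\le2\qquad\text{for }\Gamma=CbK(1+\rho).$$

Next, $\xi_k(i,j)=\frac12-\langle m_k(i),m_k(j)\rangle/(2b)$. As in (6), condition (B) holds with $J=1/(2b)$. Thus $cV_0\le V\le CV_0$, and Theorem 1 applies.

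(ii) Use the normalization of Section II at amplitude $\rho$, and keep $X$ and $(Z_k)$ fixed. Changing $\rho$ to $\rho'$ adds $\theta'S_I(u)/V$ to the normalized weights, up to a term independent of $u$, where

$$\theta'=-(\rho'-\rho)\sqrt{2bV}.$$

Put $\theta=|\theta'|$, so that $cs\le\theta\le Cs$. The claim is trivial if $\theta>1/2$, so assume that $\theta\le1/2$.

Let $U'$ be a Viterbi path at amplitude $\rho'$. As in Lemma 5, its deficit for the perturbed weights is at most $\gamma_W+\gamma_{W'}+2$. Apply (7) to $U$, and its version centered at $\theta'$ to $U'$. By convexity, all the differences of $G$ that occur lie between $G(-\theta)-G(-2\theta)$ and $G(2\theta)-G(\theta)$. These two numbers differ by at most $N_{[1,n]}(2\theta)$. Hence

$$E|S_{[1,n]}(U)-S_{[1,n]}(U')|\le\frac V\theta\big(EN_{[1,n]}(2\theta)+C\big).$$

Proposition 7 completes the proof. ■

For Theorem 4, take binary inputs, $b=2$ and a fixed initial state $X_0$. The decoder maximizes $\sum_{k=1}^n\langle Y_k,m_k(u_k)\rangle$ over the $2^n$ paths starting from $X_0$. Taking $U_{n+1}$ to be any successor of $U_n$ makes its output a Viterbi path. The conditional entropy of the transmitted path given $Y_1,\dots,Y_n$ is

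$$\mathcal H(\rho)=E\log\sum_u\exp\Big(\rho\sum_{k=1}^n\langle Y_k,m_k(u_k)-m_k(X_k)\rangle\Big).\tag{13}$$

Let $\mathcal C(\rho)$ be the capacity of the binary-input Gaussian channel in nats, so that $2\mathcal C(\rho_*)=\log2$.

The next lemma combines random trellis coding, as in Viterbi [16], with Kingman's quadratic estimate for a reflected random walk [11].

**Lemma 11.** *For $K\ge2$ and $n\ge K^2$, there is a code with $\mathcal H(\rho_*)\le C_4n/K$, where $C_4$ is an absolute constant.*

*Proof:* Choose all labels $m_k(i)$ independently and uniformly. Condition on $X$, on the labels along $X$, and on $Y$. By Jensen's inequality, we may average over the other labels inside the logarithm in (13). Each time $k$ with $u_k\ne X_k$ then contributes a factor $e^{-\iota_k}$, where

$$\iota_k=\rho_*\langle Y_k,m_k(X_k)\rangle-\sum_{l=1}^2\log\cosh(\rho_*Y_{k,l}).$$

The variables $\eta_k=\log2-\iota_k$ are i.i.d., with mean zero and a finite variance $\sigma_*^2$.

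Put $h=\frac12(K-1)\log2$, and split the set $\{k:u_k\ne X_k\}$ into maximal runs. In a run that ends before $n$, the last $K-1$ inputs must be correct. So a given family of runs $(I_j)$ arises from at most $e^{2h}\prod_j(2^{|I_j|}e^{-2h})$ paths. There are $\binom{n+1}{2t}$ families with $t$ runs, and

$$\sum_t\binom{n+1}{2t}e^{-ht}\le(1+e^{-h/2})^{n+1}.$$

The average of $\mathcal H(\rho_*)$ over codes is therefore at most

$$2h+(n+1)e^{-h/2}+E\max_{(I_j)}\sum_j\Big(\sum_{k\in I_j}\eta_k-h\Big).\tag{14}$$

To estimate the maximum, set $R_0=0$ and

$$R_k=\min\{h,(R_{k-1}+\eta_k)_+\},\qquad o_k=(R_{k-1}+\eta_k-h)_+.$$

Since $\eta_k\le R_k-R_{k-1}+o_k$ and $0\le R_k\le h$, the maximum in (14) is at most $\sum_ko_k$. Also,

$$(R_{k-1}+\eta_k)^2\ge R_k^2+2ho_k.$$

Taking expectations and summing gives $\sum_kEo_k\le n\sigma_*^2/(2h)$. Thus (14) is at most $C_4n/K$, and some code does at least as well as the average. ■

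*Proof of Theorem 4:* Fix the code from Lemma 11, and use the same $X$ and $(Z_k)$ at all amplitudes. At amplitude $\rho$, the decoder attains

$$F(\rho)=\max_u\Big\{\sum_k\langle Z_k,m_k(u_k)-m_k(X_k)\rangle-4\rho S_{[1,n]}(u)\Big\}\ge0.$$

Comparing the maximizers at two amplitudes shows that $\beta$ is nonincreasing.

Put $\rho_\pm=\rho_*\pm A/K$, where $A$ is an absolute constant chosen below and $K\ge2A/\rho_*$. Using the maximizer at $\rho_+$ as a competitor at $\rho_*$ gives $EF(\rho_*)\ge4n\beta(\rho_+)A/K$. By (13), $\rho_*EF(\rho_*)\le\mathcal H(\rho_*)$. Therefore

$$\beta(\rho_+)\le\frac{C_4}{4\rho_*A}.\tag{15}$$

We next use the identity of Guo, Shamai and Verdú [8]. Let $M$ be a bounded random vector, and let $Z$ be an independent standard Gaussian vector. The identity states that the mutual information between $M$ and $\rho M+Z$ has derivative

$$\rho\,E\big|M-E(M\mid\rho M+Z)\big|^2$$

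with respect to $\rho$.

The decoded codeword has mean squared error $8n\beta(\rho)$, so $-\mathcal H'(\rho)\le8\rho n\beta(\rho)$. The same identity shows that $2\mathcal C'\ge c_0>0$ on $[\rho_*/2,\rho_*]$. Since the channel is memoryless,

$$\mathcal H(\rho_-)\ge n\log2-2n\mathcal C(\rho_-)\ge c_0nA/K.$$

Combining these facts with Lemma 11 gives

$$(c_0A-C_4)\frac nK\le\mathcal H(\rho_-)-\mathcal H(\rho_*)\le8\rho_*n\beta(\rho_-)\frac AK.\tag{16}$$

Take $A=6C_4/c_0$. Then (15) and (16) yield

$$\beta(\rho_-)-\beta(\rho_+)\ge\beta_0:=\frac{c_0}{16\rho_*}.$$

Let $\varepsilon\le\beta_0/2$, and divide $[\rho_-,\rho_+]$ into $\lfloor\beta_0/(2\varepsilon)\rfloor$ equal parts. One of them, say $[\rho',\rho]$, satisfies

$$\beta(\rho')-\beta(\rho)\ge2\varepsilon,\qquad\rho-\rho'\le C\varepsilon/K.$$

The decoding rule does not depend on the amplitude. So $\mathcal E=\{\widehat S_n\ge n(\beta(\rho)+\varepsilon)\}$ is a fixed event determined by $(X,Y)$. Let $P'$ and $P$ be the laws of $(X_k,Y_k)_{k=1}^n$ at amplitudes $\rho'$ and $\rho$. By Theorem 3(i) and the lower bound on $n$, we have $P'(\mathcal E)\ge1/2$.

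The relative entropy of $P'$ with respect to $P$ equals $n(\rho-\rho')^2$. By the data processing inequality,

$$n(\rho-\rho')^2\ge P'(\mathcal E)\log\frac1{P(\mathcal E)}-\log2.$$

Hence $P(\mathcal E)\ge\frac14\exp(-2n(\rho-\rho')^2)\ge\frac14\exp(-Cn\varepsilon^2/K^2)$. ■
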